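# Classification from Triplet Comparison Data with Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

A triplet comparison reports which of two instances is more similar to a third. In binary classification the two candidates share a class at least half of the time, and existing methods that learn a classifier from triplets alone assume a known convention for these ties. We ask what can be learned when ties are broken in an unknown way that may depend on the instances. We determine the minimax error *exactly*, as a function of the class prior and the best-in-class risk $\rho$, for learners that may also see a number of labels that does not grow with the VC dimension. For small $\rho$ this error is $\rho+(1+o(1))\rho^2/(4\pi_{\min})$, where $\pi_{\min}$ is the smaller class prior. For balanced classes it rises continuously to about $0.308$ as $\rho$ approaches $(3-\sqrt3)/6\approx0.211$, and then jumps to $1/2$. With no labels at all, we find the minimax excess risk for small $\rho$ up to a logarithmic factor. We also show that $(3-\sqrt3)/6$ is the sharp threshold for recovering the Bayes classifier under Massart noise.

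## 1 Introduction

People often find it easier to compare instances than to label them. Cui et al. (2019) showed that such comparisons can be enough to train a binary classifier. In their model, a user sees three independent instances $(x_a,x_b,x_c)$. The user flips the order if $x_c$ belongs to the class of $x_a$ and $x_b$ does not, and keeps it otherwise. From these answers they built an unbiased estimator of the classification risk.

This model contains a convention. When $x_b$ and $x_c$ belong to the same class, the labels favor neither answer, and the user is assumed to keep the order. With class priors $\pi_+$ and $\pi_-$, such ties have probability $\pi_+^2+\pi_-^2\ge1/2$, and the order is kept with probability $1-\pi_+\pi_-\ge3/4$.

A user who actually compares two distances behaves differently. By symmetry, that user keeps the order with probability $1/2$, provided the distances are almost surely unequal. Asked which of two dogs is more like a given cat, the user will rely on color, pose or background. At least half of the data may then describe structure unrelated to the task, and the learner is not told which half.

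We therefore ask: *how well can a classifier be learned if nothing is assumed about how ties are broken?* To our knowledge this question has not been studied.

**Contributions:** We show that arbitrary tie-breaking rules out consistency in general, and we compute the error that remains.

- We identify the minimax error for every class prior and every best-in-class risk. It is attained within $\varepsilon$ from $d\cdot\mathrm{poly}(1/\varepsilon)$ triplets and $\mathrm{poly}(1/\varepsilon)$ labels, where $d$ is the VC dimension. Unlimited triplets and $o(d)$ labels cannot improve it.
- We evaluate this error. The cost of ties is of second order for small risk. For balanced classes the error has a closed form with a discontinuity.
- We give a method that uses only triplets. It is minimax optimal up to a logarithmic factor for small risk, and its first stage tolerates Massart noise up to the optimal threshold.

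## 2 Related Work

The closest work is that of Cui et al. (2019), whose model is ours with one particular tie rule. Zhang et al. (2020) and Wei et al. (2023) treat multi-class triplets as aggregate observations, Huang et al. (2025) consider general tuples, and Bao et al. (2022) analyze pairs. In these models the supervision is specified in terms of the hidden labels. In particular, Assumption 1 of Zhang et al. (2020) makes the answer independent of the instances given the labels. This is the assumption we remove on ties. Perrot and von Luxburg (2019) allow triplets generated by an unknown metric, but they need a labeled training set.

Balcan et al. (2008) study similarity functions under which points are closer to their own cluster than to others, and they introduce lists of candidate clusterings. Their learner can compare each item with many others. Here each item occurs in a single comparison, so its label noise cannot be separated from the tie rule. Del Pia et al. (2022) study same-cluster queries in which randomly chosen answers are controlled by an adversary. In our problem the labels themselves decide which answers are uncontrolled. Zhang et al. (2026) observe that forced choices do not identify the probability of a tie, without addressing classification error.

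Several of our tools are borrowed. Replacing an unspecified selection rule by inequalities is standard in econometrics (Tamer, 2003). Selecting from a list with a little trusted data follows Charikar et al. (2017). Our list combines weak regularity (Frieze and Kannan, 1999) with multicalibration by splitting and merging (Hébert-Johnson et al., 2018; Gopalan et al., 2022). The balanced weights in Appendix B are related to hard-core measures (Impagliazzo, 1995; Casacuberta et al., 2024), and the tournament in Section 6 follows Birgé (2006).

## 3 Learning a Classifier When Ties Are Broken Arbitrarily

After fixing notation, we describe the data and the constraints they satisfy. We then construct a list of candidate classifiers.

### 3.1 Preliminary

Let $(x,y)\in\mathcal X\times\{\pm1\}$ follow an unknown distribution, with $\pi_\pm\triangleq P(y=\pm1)$ and $m(x)\triangleq\mathbb E[y\mid x]$. The risk of a classifier $f:\mathcal X\to\{\pm1\}$ is $R(f)\triangleq P(f(x)\ne y)$.

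We fix a class $\mathcal F$ of VC dimension $d\ge1$ and write $R^*\triangleq\min_{f\in\mathcal F}R(f)$. For simplicity we assume that the minimum is attained and that the usual measurability conditions hold. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.2 Generation Process with Arbitrary Ties

Three labeled instances are drawn independently. The learner receives $(x_a,x_b,x_c)$ and an answer $s\in\{\pm1\}$, where $s=+1$ means that $x_b$ was judged closer to $x_a$.

- If $y_b\ne y_c$, then $s=y_ay_b$.
- If $y_b=y_c$, then $s$ is drawn from an unknown *tie rule*, which is any conditional distribution given the three instances and their labels.

Different triplets are i.i.d. The model of Cui et al. (2019) is the tie rule $s=+1$.

A *weight* is a function $w:\mathcal X\to[0,1]$. Define
$$m(w)\triangleq\frac{\mathbb E[y\,w(x)]}{\mathbb E w},\qquad T(w_1,w_2,w_3)\triangleq\mathbb E[s\,w_1(x_a)w_2(x_b)w_3(x_c)].$$
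Let $I(m_1,m_2,m_3)$ be the closed interval with center $m_1(m_2-m_3)/2$ and radius $(1+m_2m_3)/2$.

**Lemma 1.** *For every tie rule and all weights with positive means,*
$$\frac{T(w_1,w_2,w_3)}{\mathbb Ew_1\,\mathbb Ew_2\,\mathbb Ew_3}\in I\big(m(w_1),m(w_2),m(w_3)\big).$$
*Conversely, every measurable function of $(x_a,x_b,x_c)$ with values in $I(m(x_a),m(x_b),m(x_c))$ equals $\mathbb E[s\mid x_a,x_b,x_c]$ for some tie rule that depends only on the instances.*

Appendix A contains the proof.

Write $e(u,v,w)\triangleq uv+uw+vw$. Comparing the center with the radius gives
$$e(|m_1|,|m_2|,|m_3|)\le1\quad\Longrightarrow\quad0\in I(m_1,m_2,m_3).\tag{1}$$
In this case a tie rule can turn the answer into a fair coin.

This suggests a way to hide information. Take a region of mass $\alpha$ where $m=H$, a region of mass $\beta$ where $m=-K$, and a region of mass $q$ where $m=\pm D$ with balanced but unknown signs. We call $(\alpha,\beta,q,H,K,D)\in[0,1]^6$ a *configuration* for $\pi_+$ if
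$$\alpha+\beta+q=1,\qquad\alpha H-\beta K=2\pi_+-1,\qquad D\le\min(H,K),\qquad e(D,H,K)\le1.$$
A classifier that must guess on the third region has error $\psi\triangleq(1-\alpha H-\beta K)/2$, whereas the Bayes risk is $\psi-qD/2$. We define
$$\Psi(\pi_+,\rho)\triangleq\max\{\psi:\ \text{configurations for }\pi_+\text{ with }\psi-qD/2\le\rho\}.\tag{2}$$
The feasible set is compact and contains $(\pi_+,\pi_-,0,1,1,0)$. Hence $\Psi$ is well defined, nondecreasing and right-continuous in $\rho\ge0$.

### 3.3 A List of Candidate Classifiers

Our main lemma says that no distribution can hide more than these three-region examples do. For a finite partition $\Pi$ of $\mathcal X$, let $\Pi\vee f$ be its refinement by the value of $f$, and let $\bar w\triangleq\mathbb E[w\mid\Pi]$.

**Lemma 2.** *Let $f$ be a classifier and let $\lambda>0$. Suppose that*
$$|T(w_1,w_2,w_3)-T(\bar w_1,\bar w_2,\bar w_3)|\le\lambda^4\tag{3}$$
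*for all weights that are constant on the cells of $\Pi\vee f$. Then some classifier $g$ that is constant on the cells of $\Pi$ satisfies $R(g)\le\Psi(\pi_+,R(f)+2\lambda)$.*

We prove this in Appendix B.

Condition (3) does not involve labels. We can therefore collect whatever structure the triplets reveal, without deciding whether it comes from the classes or from the tie rule.

Given $\varepsilon\in(0,1)$, set $\tau=(\varepsilon/2)^4/9$ and $M=\lceil2/\tau^4\rceil$. For a finite family $\mathcal G$ of subsets of $\mathcal X$, let $\mathcal P(\mathcal G)$ contain the partitions reachable from $\{\mathcal X\}$ in at most $M$ steps. A step splits every cell by one set of $\mathcal G$ and then merges the pieces in any way into at most $M$ cells. Let $\mathcal C(\mathcal G)$ contain all unions of cells of $\Pi\vee f$, for $\Pi\in\mathcal P(\mathcal G)$ and $f\in\mathcal F$.

The method starts with $\mathcal G=\emptyset$ and the function $Q=0$ on $\mathcal X^3$. It runs at most $\lfloor\tau^{-2}\rfloor+1$ rounds of the following form.

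1. On a fresh batch of triplets, look for $E_1,E_2,E_3\in\mathcal C(\mathcal G)$ and $\sigma\in\{\pm1\}$ such that the empirical mean of $\sigma(s-Q)\mathbf 1_{E_1\times E_2\times E_3}$ exceeds $2\tau$.
2. If there are none, stop. Otherwise add $\sigma\tau\mathbf 1_{E_1\times E_2\times E_3}$ to $Q$, and add the three sets to $\mathcal G$.

The output is the list $\mathcal L$ of all classifiers that are constant on the cells of some $\Pi\in\mathcal P(\mathcal G)$. Neither $\pi_+$ nor $R^*$ is an input.

## 4 Exact Error Bound

We now show that $\Psi$ is attainable and cannot be improved.

**Theorem 1.** *For every distribution and every tie rule, $(d+\log(1/\delta))\,\mathrm{poly}(1/\varepsilon)$ triplets suffice for the following. The list satisfies $\log|\mathcal L|\le\mathrm{poly}(1/\varepsilon)$ and, with probability at least $1-\delta$,*
$$\min_{g\in\mathcal L}R(g)\le\Psi(\pi_+,R^*+\varepsilon).$$
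*Consequently, with $\mathrm{poly}(1/\varepsilon)\log(2/\delta)$ labeled examples, one obtains with probability at least $1-2\delta$ a single classifier of risk at most $\Psi(\pi_+,R^*+\varepsilon)+\varepsilon$. The polynomials are universal.*

**Theorem 2.** *Let $\mathcal F$ be any class with $d\ge4$, and fix $\pi_+$ and $\rho$. Consider any randomized learner that is given the exact law of the triplet data and outputs a list $\mathcal L$ of at most $L$ classifiers. There are a distribution with prior $\pi_+$ and $R^*\le\rho$, and a tie rule depending only on the instances, such that*
$$\mathbb E\min_{g\in\mathcal L}R(g)\ge\Psi(\pi_+,\rho)-\sqrt{\frac{\log L}{d-3}}.$$
*The bound also holds, with $L=2^\ell$, for a learner that additionally sees $\ell$ labeled examples and outputs one classifier.*

The proofs are in Appendices C and D.

Thus $\Psi$ is the minimax error when triplets are plentiful and the number of labels is large but small compared with $d$. Some side information is needed in any case, since triplets cannot reveal which class is the positive one.

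## 5 On Class Prior

The optimization in (2) has explicit solutions in the main cases of interest. Let
$$\rho_c\triangleq\frac{3-\sqrt3}{6},\qquad\pi_{\min}\triangleq\min(\pi_+,\pi_-).$$

**Theorem 3.**

*(i) Balanced classes. If $\rho\ge\rho_c$, then $\Psi(\frac12,\rho)=\frac12$. If $\rho<\rho_c$, then*
$$\Psi(\tfrac12,\rho)=\rho+\frac{(1-t^2)^2}{8t},$$
*where $t$ is the unique solution of $1+3t^4=4t(1-2\rho)$ in $(1/\sqrt3,1]$. As $\rho\uparrow\rho_c$, this tends to $\frac12-\frac1{3\sqrt3}$.*

*(ii) Small risk. If $0<\rho\le\pi_{\min}/5$, then*
$$\frac{\rho^2}{4\pi_{\min}}\le\Psi(\pi_+,\rho)-\rho\le\Big(1+\frac{C\rho}{\pi_{\min}}\Big)\frac{\rho^2}{4\pi_{\min}}.$$

*(iii) Worst prior. If $\rho<3-2\sqrt2$, then $\max_{\pi_+}\Psi(\pi_+,\rho)=(1+1/\sqrt2)\rho$.*

The calculations are in Appendix E. Table 1 evaluates part (i).

**Table 1:** Minimax error for balanced classes.

| $\rho$ | 0.05 | 0.10 | 0.15 | 0.20 | $\uparrow\rho_c$ | $\ge\rho_c$ |
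|---|---|---|---|---|---|---|
| $\Psi(\frac12,\rho)$ | 0.051 | 0.107 | 0.170 | 0.256 | 0.308 | 0.500 |

At $\rho=0.1$, giving up control of half of the answers costs less than one percentage point. At $\rho_c$, the answers can be made useless.

The prior also acts differently from its role in Cui et al. (2019). Their bound diverges as the classes become balanced. Here, for small risk, balanced classes are the easiest case.

## 6 Learning without Labels

Without labels, we evaluate a classifier by $R_\pm(f)\triangleq\min(R(f),R(-f))$, and we take $\mathcal F$ to be closed under negation. The learner also needs a lower bound $\pi\in(0,1/2]$ on the class sizes. The reason is that if all labels are equal, every triplet is a tie and any data can be explained.

Define
$$V_f\triangleq f(x_a)\,\frac{f(x_b)-f(x_c)}2,\qquad\mathrm{dist}(f,g)\triangleq\min\{P(f\ne g),P(f=g)\}.$$
Thus $V_f$ is the answer predicted by $f$, or $0$ if $f$ predicts a tie. Two classifiers *conflict* on the event $\Gamma(f,g)\triangleq\{V_fV_g=-1\}$. We say that $g$ *beats* $f$ if at least half of the sample triplets in $\Gamma(f,g)$ have $s=V_g$, including the case where there are none.

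The method divides $n$ triplets equally between two stages. Empirical probabilities of subsets of $\mathcal X$ are computed from the instances $x_a$.

1. Let $\hat{\mathcal F}$ contain the classifiers that take each value with empirical probability at least $\pi/2$. The score of $f\in\hat{\mathcal F}$ is its largest empirical distance to a member of $\hat{\mathcal F}$ that beats it. Let $\hat g$ minimize the score.
2. Keep the triplets with $\hat g(x_b)=+1$ and $\hat g(x_c)=-1$. Treat their pairs $(x_a,s)$ as labeled examples, and let $\hat f$ be an empirical risk minimizer in $\mathcal F$.

Write $\Delta\triangleq(d\log(2n)+\log(2/\delta))/(n\pi)$.

**Theorem 4.** *Suppose that $\pi_{\min}\ge\pi$ and $R^*+\Delta\le c\pi$. For every tie rule, with probability at least $1-\delta$,*
$$R_\pm(\hat f)-R^*\le C\Big(\frac{(R^*)^2}{\pi}+\sqrt{R^*\Delta}+\Delta\Big).$$
*Conversely, let $6\le d\le n\pi^2$, $\pi\le1/4$ and $\rho\le\pi/5$. For every learner $\tilde f$ that uses $n$ triplets, there are a distribution with $\pi_{\min}\ge\pi$ and $R^*\le\rho$, and a tie rule, such that*
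$$\mathbb ER_\pm(\tilde f)-R^*\ge c\Big(\frac{\rho^2}\pi+\sqrt{\frac{\rho d}{n\pi}}+\frac d{n\pi}\Big).$$

The bias $(R^*)^2/\pi$ disappears if the noise is bounded at every point, as in Massart and Nédélec (2006), by a constant below $\rho_c$.

**Theorem 5.** *Suppose that $f^*\in\mathcal F$ takes each value with probability at least $\pi$, and that $P(y\ne f^*(x)\mid x)\le\eta<\rho_c$ for all $x$. Put $\gamma=1-6\eta(1-\eta)>0$. If $\Delta\le c\pi\gamma^2$, then for every tie rule, with probability at least $1-\delta$,*
$$\mathrm{dist}(\hat g,f^*)\le C\Delta/\gamma^2.$$
*If instead the labels of any classifier are flipped with probability exactly $\rho_c$, then some tie rule makes $s$ a fair coin independent of the instances.*

Both theorems are proved in Appendix F.

## 7 Conclusion

We determined how well a binary classifier can be learned from triplets when the tie convention is dropped. For a fixed class prior the loss is quadratic in a small best-in-class risk, and for balanced classes learning fails abruptly at $(3-\sqrt3)/6$.

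The results are statistical. Our methods search over $\mathcal F$, and the polynomials in Theorem 1 have large degree. Efficient algorithms, and the exact error curve when no labels are available, remain open.

## A Proof of Lemma 1

The generation process gives
$$s=\frac{y_a(y_b-y_c)}2+s\,\frac{1+y_by_c}2.$$
The last term has absolute value $(1+y_by_c)/2$. Multiplying by the weights and using independence proves the first claim.

For the converse, let the answer on a tie have mean $\theta(x_a,x_b,x_c)\in[-1,1]$. Then $\mathbb E[s\mid x_a,x_b,x_c]$ is the center of the interval plus $\theta$ times its radius. ∎

## B Proof of Lemma 2

**Decomposition.** Let $\nu=\mathbb E[y\mid\Pi\vee f]$, with positive and negative parts $\nu_\pm$. Put $a_\pm=\mathbb E[\nu_\pm\mid\Pi]$ and $z=\min(a_+,a_-)$. Ignoring null cells, define
$$w=\frac z{a_+}\mathbf 1\{\nu>0\}+\frac z{a_-}\mathbf 1\{\nu<0\},\qquad u_\pm=w\nu_\pm,$$
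$$v_+=(1-w)\mathbf 1\{\nu\ge0\},\qquad v_-=(1-w)\mathbf 1\{\nu<0\},$$
with $0/0=0$. These weights are constant on the cells of $\Pi\vee f$. They satisfy $w+v_++v_-=1$ and
$$\bar u_+=\bar u_-=z.$$

Let
$$G=\mathbb Ez,\qquad A=\mathbb E[a_+-z]=\mathbb E[yv_+],\qquad B=\mathbb E[a_--z]=-\mathbb E[yv_-].$$
Take $g=\mathrm{sign}(a_+-a_-)$, with either value at zero. Since $\mathbb E[y\mid\Pi]=a_+-a_-$,
$$A-B=2\pi_+-1,\qquad R(g)=\frac{1-A-B}2,\qquad R(f)\ge\frac{1-\mathbb E|\nu|}2=R(g)-G.$$
It therefore suffices to find a configuration with $\alpha H=A$, $\beta K=B$ and $qD/2\ge G-2\lambda$. If $G\le\lambda$, then $(A,B,1-A-B,1,1,0)$ works. From now on assume $G>\lambda$.

Put $D=2G/\mathbb Ew=\mathbb E[w|\nu|]/\mathbb Ew\in(0,1]$, and
$$h=m(u_+)=\frac{\mathbb E[w\nu_+^2]}G,\qquad k=-m(u_-)=\frac{\mathbb E[w\nu_-^2]}G.$$
The Cauchy–Schwarz inequality gives $G^2\le hG\,\mathbb E[w\mathbf 1\{\nu>0\}]$, and likewise for $k$. Hence $\mathbb Ew\ge G/h+G/k$, so $D$ is at most the harmonic mean of $h$ and $k$. In particular,
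$$h+k\ge2D,\qquad hk\ge D^2.\tag{4}$$

**Constraints from the triplets.** Call a weight *heavy* if it is constant on the cells of $\Pi\vee f$ and has mean at least $\lambda$. Both $u_+$ and $u_-$ are heavy.

Let $w_i$ and $w_i'$ be heavy with $\bar w_i=\bar w_i'$ for $i=1,2,3$. By (3), the two normalized values of $T$ in Lemma 1 differ by at most $2\lambda^4/\lambda^3=2\lambda$. So the lower endpoint of the first interval exceeds the upper endpoint of the second by at most $2\lambda$. With $m_i=m(w_i)$ and $m_i'=m(w_i')$, this reads
$$m_1(m_2-m_3)-m_1'(m_2'-m_3')-m_2m_3-m_2'm_3'\le2+4\lambda.\tag{5}$$

First, let $v$ and $v'$ be heavy, with $X=m(v)\ge0$ and $Y=-m(v')\ge0$. Applying (5) to $(u_+,v,v')$ and $(u_-,v,v')$ gives $(h+k)(X+Y)+2XY\le2+4\lambda$. By (4),
$$e(D,X,Y)\le1+2\lambda.\tag{6}$$

Second, let $v$ be any heavy weight. Applying (5) to $(v,u_+,u_-)$ and $(v,u_-,u_+)$, in both orders, gives $|m(v)|(h+k)+hk\le1+2\lambda$. By (4),
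$$e(D,D,|m(v)|)\le1+2\lambda.\tag{7}$$

Set $H=\max(D,m(v_+))$ if $v_+$ is heavy, and $H=D$ otherwise. Set $K=\max(D,-m(v_-))$ if $v_-$ is heavy, and $K=D$ otherwise. We claim that
$$e(D,H,K)\le1+2\lambda.\tag{8}$$
If both $H$ and $K$ exceed $D$, this is (6) for $v_+$ and $v_-$. If exactly one does, it is (7) for the corresponding $v_\pm$. If neither does, apply (7) to $u_+$ or $u_-$ and use $\max(h,k)\ge D$.

**The configuration.** Let $\alpha=A/H$, $\beta=B/K$ and $q=1-\alpha-\beta$. If $v_+$ is heavy, then $\alpha\le\mathbb Ev_+$. Otherwise $\alpha D=A\le\lambda$. In both cases $\alpha D\le D\,\mathbb Ev_++\lambda$, and similarly for $\beta$. Therefore
$$qD\ge D\,\mathbb Ew-2\lambda=2G-2\lambda>0.$$

Let $D'=\min\{D,(1-HK)/(H+K)\}\ge0$. If $D'<D$, then $1<e(D,H,K)\le3HK$, which forces $H+K>1$. In that case (8) gives
$$D-D'=\frac{e(D,H,K)-1}{H+K}\le2\lambda.$$
Thus $(\alpha,\beta,q,H,K,D')$ is a configuration with $qD'/2\ge G-2\lambda$. ∎

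## C Proof of Theorem 1

We use the following standard bound (Boucheron et al., 2005, Section 3). Let $\phi$ be a fixed function with $|\phi|\le b$, and consider a class of events $E$ of VC dimension $V$. With probability at least $1-\delta$, all empirical means of $\phi\mathbf 1_E$ on $n_0$ samples are within $Cb\sqrt{(V+\log(2/\delta))/n_0}$ of their expectations.

**Sizes.** Throughout the method, $|\mathcal G|\le3(\tau^{-2}+1)$ and $|\mathcal P(\mathcal G)|\le(1+|\mathcal G|M^{2M})^M$. Hence $\log|\mathcal L|=O(M^2\log M)$.

A set in $\mathcal C(\mathcal G)$ is specified by a partition, a classifier in $\mathcal F$, and one of at most $4^M$ choices of cells. By Sauer's lemma, products of three such sets form a class of VC dimension $O(d+M^2\log M)$. At the start of each round, $|Q|\le1/\tau$. Batches of size
$$C\tau^{-4}\big(d+M^2\log M+\log(1/\delta)\big)$$
therefore make all empirical means in all rounds accurate to $\tau$, with probability at least $1-\delta$. We work on this event.

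**Termination.** Each update lowers $\mathbb E(s-Q)^2$ by at least $2\tau^2-\tau^2=\tau^2$. This quantity starts at $1$, so the method stops after at most $\tau^{-2}$ updates. At that point
$$\big|\mathbb E[(s-Q)\,w_1(x_a)w_2(x_b)w_3(x_c)]\big|\le3\tau\tag{9}$$
whenever the $w_i$ are indicators of sets in $\mathcal C(\mathcal G)$. Taking convex combinations extends (9) to all weights that are constant on the cells of $\Pi\vee f$, for any $\Pi\in\mathcal P(\mathcal G)$ and $f\in\mathcal F$.

**Choice of a partition.** Let $f$ attain $R^*$, and put $\phi=\mathbf 1\{f=+1\}$. We claim that some $\Pi\in\mathcal P(\mathcal G)$ satisfies
$$\big\|\mathbb E[\phi\mid\Pi\vee\mathbf 1_E]-\mathbb E[\phi\mid\Pi]\big\|_2\le\tau^2\quad\text{for all }E\in\mathcal G.\tag{10}$$

Start from $\{\mathcal X\}$. If some $E$ violates (10), split by $E$. This raises $\|\mathbb E[\phi\mid\Pi]\|_2^2$ by more than $\tau^4$. Next, divide $[0,1]$ into $\lceil\tau^{-2}\rceil\le M$ intervals of length at most $\tau^2$, and merge the pieces whose conditional means lie in the same interval. This lowers the squared norm by at most $\tau^4/4$. The squared norm stays in $[0,1]$, so (10) holds after at most $4/(3\tau^4)\le M$ steps.

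**Verification of (3).** Let $w$ be a weight that is constant on the cells of $\Pi\vee f$. Then $w-\bar w=b(\phi-\bar\phi)$ for a $\Pi$-measurable function $b$ with $|b|\le1$. So (10) gives $|\mathbb E[(w-\bar w)\mathbf 1_E]|\le\tau^2$ for every $E\in\mathcal G$.

The function $Q$ is a sum of at most $\tau^{-2}$ indicators of products of such sets, each with coefficient $\pm\tau$. Replacing all $w_i$ by $\bar w_i$ therefore changes $\mathbb E[Q\,w_1(x_a)w_2(x_b)w_3(x_c)]$ by at most $3\tau$. Two applications of (9) now give (3), with error $9\tau=(\varepsilon/2)^4$.

Lemma 2 proves the claim about the list. For the last claim, minimize the empirical risk over $\mathcal L$ on $C\varepsilon^{-2}\log(2|\mathcal L|/\delta)$ labeled examples. ∎

## D Proof of Theorem 2

Fix any configuration that is feasible in (2). Let $N\ge d-3$ be the largest even integer not exceeding $d-2$. Choose points $z_+,z_-,z_1,\dots,z_N$ shattered by $\mathcal F$, and give them masses $\alpha,\beta,q/N,\dots,q/N$. For $\sigma\in\{\pm1\}^N$ with $\sum_i\sigma_i=0$, set
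$$m(z_+)=H,\qquad m(z_-)=-K,\qquad m(z_i)=\sigma_iD.$$
The prior is $\pi_+$, and $R^*=\psi-qD/2\le\rho$.

For each triplet of these points, we find a number that lies in the interval of Lemma 1 for every $\sigma$.

- If the triplet contains only $z_+$ and $z_-$, its interval does not depend on $\sigma$.
- If neither $z_+$ nor $z_-$ is repeated, the three values of $|m|$ are bounded by $H,K,D$ in some order. By (1), the interval contains $0$.
- Otherwise one of $z_\pm$, with mean $u$, occurs twice, and some $z_i$, with mean $v$, occurs once. The interval $I(v,u,u)$ contains $0$. The lower endpoint of $I(u,v,u)$ is $-(1+u^2)/2$. The upper endpoint of $I(u,u,v)$ is $(1+u^2)/2$. None of these numbers depends on $v$.

By Lemma 1, we can choose a tie rule for each $\sigma$ so that all $\sigma$ give the same law of triplet data.

Draw $\sigma$ uniformly among the balanced sign vectors. The list is then independent of $\sigma$. Every classifier $g$ satisfies
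$$R(g)\ge\psi-\frac{qD}{2N}Z_g,\qquad Z_g\triangleq\sum_i\sigma_ig(z_i).$$
The variable $Z_g$ is twice a centered sum of $N/2$ draws without replacement from numbers in $[-1,1]$. Hoeffding (1963, Theorem 4) bounds its moment generating function by the one for draws with replacement, so $\mathbb E\exp(tZ_g)\le\exp(t^2N)$. It follows that $\mathbb E\max_{g\in\mathcal L}Z_g\le2\sqrt{N\log L}$, and
$$\mathbb E\min_{g\in\mathcal L}R(g)\ge\psi-qD\sqrt{\frac{\log L}N}.\tag{11}$$
This also holds for some fixed $\sigma$. Taking a maximizer in (2) proves the bound.

If the learner sees $\ell$ labeled examples, their instances are independent of $\sigma$. Running the learner on all $2^\ell$ label patterns gives a list that is independent of $\sigma$ and contains its actual output. ∎

## E Proof of Theorem 3

Write $r=1-2\rho$ and $\kappa=\alpha H+\beta K=1-2\psi$. The constraint in (2) is $r\le\kappa+qD$. Every configuration has $3D^2\le1$.

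**(i)** If $\rho\ge\rho_c$, that is, $r\le1/\sqrt3$, take $q=1$ and $H=K=D=1/\sqrt3$. This gives the largest possible value $\psi=1/2$.

Suppose that $r>1/\sqrt3$. Then $\kappa>0$, and $\alpha H=\beta K=\kappa/2$. With $x=\sqrt{HK}$, the AM–GM inequality gives
$$q\le1-\frac\kappa x,\qquad D\le\min\Big\{x,\frac{1-x^2}{2x}\Big\}.$$
The first bound on $D$ implies $x\ge r>1/\sqrt3$. The second implies
$$\kappa\ge\varphi(x)\triangleq\frac{x(x^2+2rx-1)}{3x^2-1},\qquad\text{where}\quad\varphi'(x)=\frac{3x^4-4rx+1}{(3x^2-1)^2}.$$
On $[1/\sqrt3,1]$, the function $(1+3x^4)/(4x)$ increases strictly from $1/\sqrt3$ to $1$. Hence $t$ is unique and minimizes $\varphi$, and substitution gives $\varphi(t)=(t+t^3)/2$.

This value of $\kappa$ is attained, with $\kappa+qD=r$, by
$$H=K=t,\qquad D=\frac{1-t^2}{2t},\qquad\alpha=\beta=\frac{1+t^2}4,\qquad q=\frac{1-t^2}2.$$
So $\Psi=\rho+qD/2$, as stated. Letting $t\downarrow1/\sqrt3$ gives the limit.

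**(ii)** By symmetry, let $\pi_+=\pi_{\min}$. For the upper bound, we start from
$$2\psi=q+\alpha(1-H)+\beta(1-K).$$
It gives $q\le2\psi$, so $\psi\le\rho+\psi/\sqrt3$. Hence $\psi<5\rho/2\le\pi_+/2$. Also $\alpha H=\pi_+-\psi$ and $\beta K=\pi_--\psi$, so $H,K>0$. Put $u=1/H-1$ and $v=1/K-1$. Then
$$2\psi-q\ge(\pi_+-\psi)(u+v),\qquad D\le\frac{1-HK}{H+K}=\frac{u+v+uv}{2+u+v}\le\frac{u+v}2.$$
Therefore
$$\psi-\rho\le\frac{qD}2\le\frac{q(2\psi-q)}{4(\pi_+-\psi)}\le\frac{\psi^2}{4(\pi_+-\psi)}.$$
This first yields $\psi\le\rho+C\rho^2/\pi_+$. Substituting that bound on the right proves the claim.

For the lower bound, let $D<1/8$ solve $2\pi_+D(1-D)=\rho$, and take
$$K=1,\qquad H=\frac{1-D}{1+D},\qquad\alpha=\pi_+(1-D^2),\qquad q=2\pi_+D,\qquad\beta=1-\alpha-q.\tag{12}$$
This is a configuration with $\psi=2\pi_+D-\pi_+D^2$. It has $\psi-qD/2=\rho$ and $qD/2=\pi_+D^2\ge\rho^2/(4\pi_+)$.

**(iii)** By symmetry, assume $K\ge H$. Since $r>0$, we have $K>0$. Then $q\le1-\kappa/K$ and $D^2+2DK\le1$, so
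$$r\le F(\kappa,D)\triangleq\kappa+D\Big(1-\kappa\max\Big\{1,\frac{2D}{1-D^2}\Big\}\Big).$$
Because $3D^2\le1$, the function $F$ is nondecreasing in $\kappa$.

Let $D_0=\sqrt2-1$. As a function of $D$, $F$ is nondecreasing up to $D_0$ and concave afterwards, with right derivative $1-\kappa/D_0$ at $D_0$. For $\kappa\ge D_0$ it is therefore maximized at $D_0$.

If $\kappa<D_0$, we would get $r\le F(D_0,D_0)=4\sqrt2-5$, which contradicts $\rho<3-2\sqrt2$. Hence $r\le\kappa+D_0(1-\kappa)$, which rearranges to $\psi\le(1+1/\sqrt2)\rho$. Equality holds for $\alpha=0$, $K=1$, $H=D=D_0$ and $q=(2+\sqrt2)\rho$. ∎

## F Proofs of Theorems 4 and 5

We use the relative deviation bound (Boucheron et al., 2005, Theorem 5.1). For $n$ samples and a class of events of VC dimension $O(d)$, with probability at least $1-\delta$, every event $E$ in the class satisfies
$$|\hat P(E)-P(E)|\le C\big(\sqrt{P(E)\Lambda}+\Lambda\big),\qquad\Lambda\triangleq\frac{d\log(2n)+\log(2/\delta)}n.\tag{13}$$
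Constant multiples of $\delta$ are absorbed into $C$.

Two classifiers $f$ and $g$ divide $\mathcal X$ into four cells. Denote their masses by $p_1\ge p_2\ge p_3\ge p_4$. A triplet is a conflict exactly when $x_b$ and $x_c$ differ under both classifiers and $x_a$ lies in one of the other two cells. Each set of three cells gives two such orderings, so
$$P(\Gamma(f,g))=2\sum_{i<j<k}p_ip_jp_k\ge2p_1p_2p_3.\tag{14}$$

**Lemma 3.** *Let $f\in\mathcal F$ take each value with probability at least $3\pi/4$, and let $t\ge0$ and $\gamma\in(0,1]$. Suppose that $\mathbb E[sV_f\mid\Gamma(f,g)]\ge\gamma$ for every $g\in\mathcal F$ with $p_3>t$. If $t+\Delta/\gamma^2\le c\pi$, then with probability at least $1-\delta$,*
$$\mathrm{dist}(\hat g,f)\le C(t+\Delta/\gamma^2).$$

*Proof.* Apply (13) to the events $\{g(x_a)=\pm1\}$, $\{g(x_a)=\pm f(x_a)\}$ and $\Gamma(f,g)\cap\{s=\pm V_f\}$, for $g\in\mathcal F$. Since $\Lambda=\pi\Delta\le c\pi$, we have $f\in\hat{\mathcal F}$. Moreover, every member of $\hat{\mathcal F}$ takes each value with probability at least $\pi/4$.

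Suppose that $g\in\hat{\mathcal F}$ beats $f$. If $p_3>t$, then $\gamma P(\Gamma)\le C(\sqrt{P(\Gamma)\Lambda}+\Lambda)$, so $P(\Gamma)\le C\Lambda/\gamma^2$. We have $p_1\ge1/4$. Each side of $f$ contains a cell of mass at least $3\pi/8$, so $p_2\ge3\pi/8$. By (14), in either case $p_3\le t+C\Delta/\gamma^2$.

The union of the two smallest cells is one of the events $\{f=\pm1\}$, $\{g=\pm1\}$, $\{f=\pm g\}$. Its mass is at most $2p_3<\pi/4$, so it is of the last kind. Thus $\mathrm{dist}(f,g)\le2p_3$, and by (13) the score of $f$ is at most $C(t+\Delta/\gamma^2)$.

One of $f$ and $\hat g$ beats the other. Their empirical distance is therefore at most the larger of their scores, which is that of $f$. A final use of (13) gives the claim. ∎

**Proof of Theorem 5.** Fix instances with $V_{f^*}\ne0$, and let $\eta_a,\eta_b,\eta_c\le\eta$ be their noise rates. We have $s=V_{f^*}$ whenever the three labels all agree with $f^*$ or all disagree with it. This has probability $\prod_i(1-\eta_i)+\prod_i\eta_i$, which is nonincreasing in each rate on $[0,1/2]$. It is therefore at least $1-3\eta(1-\eta)=(1+\gamma)/2$, and Lemma 3 applies with $t=0$.

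At noise rate $\rho_c$ we have $|m|=1/\sqrt3$ everywhere. The last claim then follows from (1) and Lemma 1. ∎

**Proof of the upper bound in Theorem 4.** Let $f^*$ attain $R^*$. It takes each value with probability at least $\pi-R^*\ge3\pi/4$.

Each cell occurs in six of the eight ordered triples of cells that make up $\Gamma(f^*,g)$. The probability of a conflict in which $f^*$ mislabels some instance is therefore at most $6R^*p_1p_2$. By (14), the conditional probability of such a mistake is at most $3R^*/p_3$. On a conflict without mistakes, $s=V_{f^*}$. Lemma 3, with $t=12R^*$ and $\gamma=1/2$, gives
$$R_\pm(\hat g)\le C(R^*+\Delta).$$

Condition on the first stage. Renaming the two classes does not change the data, so we may assume $R(\hat g)=R_\pm(\hat g)$. For small $c$ we have $\zeta\triangleq R(\hat g)/\pi\le1/32$. Both sides of $\hat g$ have mass at least $\pi/2$. Hence $H=\mathbb E[y\mid\hat g=+1]$ and $K=-\mathbb E[y\mid\hat g=-1]$ are at least $1-4\zeta$.

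By a Chernoff bound, at least $cn\pi$ triplets are kept with probability at least $1-\delta$. The kept pairs $(x_a,s)$ are i.i.d., and $x_a$ has its original distribution. The identity in Appendix A shows that $\mathbb E[s\mid x_a=x,\text{kept}]$ lies in $I(m(x),H,-K)$. It is therefore within $8\zeta$ of $m(x)$.

Let $\tilde R$ be the risk with respect to the kept pairs. Put $\xi=R(\hat f)-R^*$ and $z=P(\hat f\ne f^*)\le2R^*+\xi$. Apply (13) on the kept pairs to the events $\{f(x_a)\ne f^*(x_a),\ s=\pm f^*(x_a)\}$. Since $\hat f$ minimizes the empirical risk,
$$\xi\le8\zeta z+\tilde R(\hat f)-\tilde R(f^*)\le8\zeta z+C\big(\sqrt{z\Delta}+\Delta\big).$$
Solving for $\xi$ gives $\xi\le C(\zeta R^*+\sqrt{R^*\Delta}+\Delta)$. Finally, $\zeta R^*\le C((R^*)^2/\pi+\Delta)$. ∎

**Proof of the lower bound in Theorem 4.** For the first term, use configuration (12) with $\pi_+=\pi$, for which $R^*=\rho$. Apply (11) to the list $\{\tilde f,-\tilde f\}$. Since $N\ge4$, the expected excess risk is at least
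$$qD\,\frac{1-\sqrt{\log2}}2\ge\frac{c\rho^2}\pi.$$

For the other two terms, redefine
$$N=d-2,\qquad\Delta_0=\frac N{48n\pi},\qquad q=\max(\rho,\Delta_0)\le\pi,\qquad D=\sqrt{\Delta_0/q}.$$
On a shattered set, give $z_+$ mass $\pi$ and label $+1$, and give $z_-$ mass $1-\pi-q$ and label $-1$. Give each $z_i$ mass $q/N$ and $m(z_i)=\sigma_iD$, where the $\sigma_i$ are independent uniform signs. Then $\pi_{\min}\ge\pi$ and $R^*=q(1-D)/2\le\rho$.

On ties, answer $-1$ if $x_a=x_c=z_-$, and $+1$ otherwise. The answer to a triplet that contains $z_-$ at least twice is then a function of its instances.

Reveal all labels in the remaining triplets, which can only help the learner. The number $J_i$ of revealed labels of $z_i$ satisfies
$$\mathbb EJ_i\le3n\cdot\frac qN\cdot2(\pi+q)\le\frac1{4D^2}.$$
Given the instances, only these labels carry information about $\sigma_i$. Their two possible laws have Hellinger affinity $(1-D^2)^{J_i/2}$, so their total variation distance is at most
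$$\sqrt{1-(1-D^2)^{J_i}}\le D\sqrt{J_i}.$$
This has expectation at most $1/2$. Every estimate of $\sigma_i$ is therefore wrong with probability at least $1/4$.

Normalize the output so that $\tilde f(z_-)=-1$. Then $R(\tilde f)\le\pi+q\le1/2$, so $R_\pm(\tilde f)=R(\tilde f)$. The expected excess risk is at least
$$\frac{qD}4=\frac14\max\big(\sqrt{\rho\Delta_0},\ \Delta_0\big).$$
Choosing whichever of the two constructions gives the larger bound completes the proof. ∎
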